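\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}
\newcommand{\cD}{\mathcal D}
\newcommand{\op}{\mathrm{op}}
\renewcommand{\phi}{\varphi}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\Cov}{Cov}

\title[Hessians of the entropic potentials]{A dimension threshold for the uniform convergence of the Hessians of the entropic potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
We ask whether the Hessians of the entropic potentials converge to the Hessian of the Brenier potential at a rate independent of the dimension $d$, as they do for Gaussian measures. We consider strongly log-concave measures whose log-densities have bounded and Lipschitz Hessians. At a point $x$, the error on the gradient and the Hilbert--Schmidt error on the Hessian are at most $C\eps(|x|+\sqrt d)$, with $C$ independent of $d$, and every pair in the class attains this order. Passing to the operator norm does not remove the dimension: the worst-case error on the unit ball tends to zero if and only if $\eps\sqrt d\to0$.
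\end{abstract}
\maketitle

\section{Introduction}

\subsection{Optimal transport}
Let $\mu=e^{-V}dx$ and $\nu=e^{-W}dy$ be probability measures on $\R^d$ with finite second moments. By Brenier's theorem \cite{Bre}, exactly one coupling $\pi$ of $\mu$ and $\nu$ minimizes $\int\frac12|x-y|^2d\pi$, and it is carried by the graph of $\nabla\phi_0$ for a convex function $\phi_0$. We call $\phi_0$ and its conjugate $\psi_0:=\phi_0^*$ the Brenier potentials.

\subsection{Entropic optimal transport}
For $\eps>0$, add to the cost $\eps$ times the entropy of $\pi$ relative to $\mu\otimes\nu$. The new minimizer has the form
\[
d\pi_\eps(x,y)=e^{(x\cdot y-\phi_\eps(x)-\psi_\eps(y))/\eps}\,d\mu(x)\,d\nu(y),
\]
where the convex functions $\phi_\eps,\psi_\eps$ are the entropic potentials. Under $\pi_\eps$, the law of $y$ given $x$ has mean $\nabla\phi_\eps(x)$ and covariance $\eps\nabla^2\phi_\eps(x)$. Thus the gradient locates the entropic plan, and the Hessian describes its shape.

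\subsection{The connection between the two problems}
The convergence of $\phi_\eps$ and $\nabla\phi_\eps$ as $\eps\to0$ was established in \cite{NW,CCGT}. Rates for the gradients in $L^2(\mu)$ can be found in \cite{PNW,CPT,MS}, and the sharp $L^1$ rate for $\phi_\eps\oplus\psi_\eps$ in \cite{GMS}. Mulcahy and Pal \cite{MP} proved the expansion
\begin{equation}\label{eq:score}
\nabla\phi_\eps=\nabla\phi_0-\tfrac\eps2\nabla V+o(\eps)\qquad\text{in }L^2(\mu),
\end{equation}
which had been derived formally by Mordant \cite{Mor}. They assume two-sided bounds on $\nabla^2V$ and $\nabla^2W$, and that $\nabla^3\phi_0$ and $\nabla^4\phi_0$ are bounded. Interior regularity estimates uniform in $\eps$ are given in \cite{GK}. As for second derivatives, their stability with respect to the marginals is studied in \cite{GT}, and their convergence for the quadratic regularization, in fixed dimension, in \cite{GN}.

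Our starting point is the work of L\'opez-Rivera \cite{LR}, who proved that $\nabla\phi_\eps\to\nabla\phi_0$ on compact sets at the rate $\eps^{1/(d+4)}$. The proof interpolates between an $L^2$ estimate and the bound $|\nabla^2\phi_\eps-\nabla^2\phi_0|_\op=O(1)$, which follows from the dimension-free estimates of \cite{Caf,CP}. For Gaussian measures much more is true: \cite[Proposition 1.1]{LR} amounts to the dimension-free bound
\begin{equation}\label{eq:gauss}
|\nabla^2\phi_\eps-\nabla^2\phi_0|_\op=O(\eps).
\end{equation}
For example, if $\mu=\nu=\mathcal N(0,I_d)$, then $\nabla^2\phi_0=I_d$ and $\nabla^2\phi_\eps=\rho I_d$, where
\begin{equation}\label{eq:rho}
\rho\in(0,1),\qquad \rho^{-1}-\rho=\eps .
\end{equation}
This raises the question we study. Beyond the Gaussian case the Hessians are still bounded independently of the dimension; do they also converge independently of the dimension?

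\subsection{Main results}
As in \cite{LR}, $|\cdot|$ is the Hilbert--Schmidt norm on matrices. We fix $\kappa>1$ and $M>0$ and work under the following assumptions.
\begin{itemize}
\item[(H1)] $V$ and $W$ are smooth, $\nabla V(0)=\nabla W(0)=0$, and
$\kappa^{-1}I_d\preccurlyeq\nabla^2V,\nabla^2W\preccurlyeq\kappa I_d$.
\item[(H2)] $\nabla^2V$ and $\nabla^2W$ are $M$-Lipschitz for the Hilbert--Schmidt norm.
\end{itemize}
The condition at the origin can always be arranged by translating the measures. Taking products does not increase $\kappa$ or $M$.

\begin{theorem}\label{thm:rate}
Assume (H1) and (H2). There are $c,C>0$, depending only on $\kappa$ and $M$, such that for $k\in\{1,2\}$,
\[
\forall\eps\in(0,1],\qquad
c\,\eps\le\sup_{x\in\R^d}\frac{|\nabla^k\phi_\eps(x)-\nabla^k\phi_0(x)|}{|x|+\sqrt d}\le C\eps .
\]
If $\int\phi_\eps\,d\mu=\int\phi_0\,d\mu$, then also $|\phi_\eps(x)-\phi_0(x)|\le C\eps(|x|^2+d)$ for all $x$.
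\end{theorem}

So in this class the exponent $1/(d+4)$ becomes $1$, the estimate holds on all of $\R^d$, and it extends to second derivatives.

The factor $\sqrt d$ in the Hessian bound looks like an effect of the norm. For Gaussian measures it disappears in operator norm, by \eqref{eq:gauss}. It also disappears for products of one-dimensional measures, by the case $d=1$ of the theorem. Our second result shows that these examples are misleading. Set
\[
\mathcal E(\eps,d):=\sup_{(\mu,\nu)}\ \sup_{|x|\le1}|\nabla^2\phi_\eps(x)-\nabla^2\phi_0(x)|_\op ,
\]
where $(\mu,\nu)$ ranges over the pairs on $\R^d$ satisfying (H1) and (H2).

\begin{theorem}\label{thm:threshold}
There are $c,C>0$, depending only on $\kappa$ and $M$, such that
\[
\forall d\ge1,\ \forall\eps\in(0,1],\qquad
c\min\{1,\eps^2d\}\le\mathcal E(\eps,d)\le C\min\{1,\eps\sqrt d\}.
\]
In particular, $\mathcal E(\eps_n,d_n)\to0$ if and only if $\eps_n\sqrt{d_n}\to0$. Moreover, if $\eps\le c$ and $d\ge\eps^{-2}$, then some pair satisfying (H1) and (H2) has
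\begin{equation}\label{eq:mode}
|\nabla\phi_\eps(0)-\nabla\phi_0(0)|\ge c\,\eps\sqrt d .
\end{equation}
\end{theorem}

Since $\nabla V(0)=0$, inequality \eqref{eq:mode} shows that subtracting the first-order term of \eqref{eq:score} does not improve the gradient bound of Theorem \ref{thm:rate} uniformly in $d$.

The examples have $\mu=\nu$ and rest on a resonance. Run the Markov chain with kernel $\pi_\eps(dy\,|\,x)$ from the origin for about $1/\eps$ steps. Its norm then grows by about $\eps\sqrt d$ per step, while its fluctuations are of order one. When $\eps\sqrt d$ is large, the chain therefore visits a sequence of well-separated spheres. A perturbation of $V$ whose sign alternates from one sphere to the next has an effect that accumulates over all these steps.

Our assumptions are stronger than the one-sided bounds used in \cite{LR}. Also, Theorem \ref{thm:threshold} locates the threshold, but does not determine the order of $\mathcal E(\eps,d)$ below it.

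\subsection{Organization}
Section \ref{sec:prelim} collects estimates on Gibbs measures and on the derivatives of $\phi_0$. Theorem \ref{thm:rate} is proved in Section \ref{sec:proof}, and Theorem \ref{thm:threshold} in Section \ref{sec:example}.

\section{Preliminaries, notation and assumptions}\label{sec:prelim}

\subsection{Basic notation}
From now on (H1) and (H2) are in force. The constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $\kappa$ and $M$. We write
\[
r(x):=|x|+\sqrt d .
\]
For tensors, $\langle\cdot,\cdot\rangle$ and $|\cdot|$ are the Hilbert--Schmidt product and norm. If $T$ is a symmetric tensor and $Z$ has order $j$, we denote their contraction by $T[Z]$ and put $|T|_{(j)}:=\sup_{|Z|=1}|T[Z]|$. We have $|T|\le\sqrt d\,|T|_{(1)}$. Multiplying one index of $T$ by a matrix $Q$ gives a tensor of norm at most $|Q|\,|T|_{(1)}$. If $T$ has order three, then $|T|_{(1)}=|T|_{(2)}$. Assumption (H2) reads $|\nabla^3V|_{(1)},|\nabla^3W|_{(1)}\le M$.

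For a random tensor $Z$ we set $\|Z\|_2:=(\E|Z|^2)^{1/2}$ and $\sd(Z):=\|Z-\E Z\|_2$.

\subsection{Further properties of the potentials}
For $t>0$ and a function $b$ on $\R^d$, define
\[
\Lambda_tb(x):=t\log\int e^{(x\cdot y-b(y))/t}dy,\qquad
p^x_{b,t}(dy):=e^{(x\cdot y-b(y)-\Lambda_tb(x))/t}dy .
\]
If $Y\sim p^x_{b,t}$, then $\nabla\Lambda_tb(x)=\E Y$ and $\nabla^2\Lambda_tb(x)=\Cov(Y)/t$. The marginal constraints on $\pi_\eps$ form the Schr\"odinger system
\[
\phi_\eps=\Lambda_\eps(\psi_\eps+\eps W),\qquad \psi_\eps=\Lambda_\eps(\phi_\eps+\eps V).
\]

The Brenier potentials are smooth \cite{CF}. Caffarelli's theorem \cite{Caf} and its entropic version \cite{CP} state that $\nabla^2V\preccurlyeq\alpha I_d$ and $\nabla^2W\succcurlyeq\beta I_d$ imply $\nabla^2\phi_\eps\preccurlyeq\sqrt{\alpha/\beta}\,I_d$ for all $\eps\ge0$. Lower bounds follow by duality when $\eps=0$, and from the Cram\'er--Rao inequality $\Cov(Y)\succcurlyeq t(\E\nabla^2b(Y))^{-1}$ when $\eps>0$. Hence
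\begin{equation}\label{eq:hess}
\forall\eps\ge0,\qquad \frac{1}{\kappa(1+\eps)}I_d\preccurlyeq\nabla^2\phi_\eps,\nabla^2\psi_\eps\preccurlyeq\kappa I_d .
\end{equation}
We have $\int|x|^2d\mu\le\kappa\int x\cdot\nabla V\,d\mu=\kappa d$, and likewise for $\nu$. Since $\int\nabla\phi_\eps\,d\mu=\int y\,d\nu$, it follows that $|\nabla\phi_\eps(0)|\le C_0\sqrt d$ with $C_0:=(\kappa+1)\sqrt\kappa$. The same holds for $\psi_\eps$. These bounds give the upper bounds of Theorem \ref{thm:rate} when $\eps\ge c$, so unless otherwise stated \emph{we assume that $\eps$ is small in terms of $\kappa$ and $M$}.

Call a smooth function $b$ \emph{admissible} if $(2\kappa)^{-1}I_d\preccurlyeq\nabla^2b\preccurlyeq2\kappa I_d$ and $|\nabla b(0)|\le C_0\sqrt d$. The four potentials are admissible, and remain so after adding $sV$ or $sW$ with $|s|\le\eps$. Let $b$ be admissible, $t\le1$ and $Y\sim p^x_{b,t}$. Integration by parts and the Brascamp--Lieb inequality \cite{BL} give
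\begin{gather}
\E[(\nabla b(Y)-x)\cdot F(Y)]=t\,\E\operatorname{div}F(Y),\label{eq:ibp}\\
\sd(f(Y))^2\le t\,\E[\nabla f\cdot(\nabla^2b)^{-1}\nabla f](Y)\le2\kappa t\,\|\nabla f(Y)\|_2^2 .\label{eq:bl}
\end{gather}
The resulting Poincar\'e inequality extends to tensor-valued $f$ by summing over components. By \eqref{eq:ibp}, $\E\nabla b(Y)=x$ and $\|\nabla b(Y)-x\|_2\le C\sqrt{td}$, and therefore $\|Y\|_2\le Cr(x)$.

\begin{lemma}\label{lem:test}
Let $Y$ be as above. Let $F,\tilde F$ be square-integrable random vectors in $\R^d$, where $F$ is a $C$-Lipschitz function of $Y$, and put $v:=\E(F-\tilde F)$.
\begin{itemize}
\item[(i)] If $u$ is admissible and $|\nabla^3u|_{(1)}\le C$, then
\[
\sd(\nabla u(F)-\nabla u(\tilde F))\le C\big(\sd(F-\tilde F)+\sqrt t\,|v|\big).
\]
\item[(ii)] If $\tilde F$ is also a $C$-Lipschitz function of $Y$, and $g\colon\R^d\to\R$ satisfies $|\nabla g|,|\nabla^2g|\le C$, then
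\[
|\E g(F)-\E g(\tilde F)|\le C\big(|v|+\sqrt t\,\sd(F-\tilde F)\big).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) The derivative of $\nabla u(F)-\nabla u(F-v)$ with respect to $Y$ has Hilbert--Schmidt norm at most $C|v|$. By \eqref{eq:bl}, its standard deviation is at most $C\sqrt t|v|$. The remaining term satisfies $|\nabla u(F-v)-\nabla u(\tilde F)|\le2\kappa|F-\tilde F-v|$.

(ii) With $F_s:=sF+(1-s)\tilde F$, the difference equals $\int_0^1\E[\nabla g(F_s)\cdot(F-\tilde F)]ds$. Now $|\E\nabla g(F_s)|\le C$, and $\sd(\nabla g(F_s))\le C\sqrt t$ by \eqref{eq:bl}.
\end{proof}

We will apply (ii) to vector- or matrix-valued $g$ by testing against an element of norm one. The first inequality of the next lemma is the infinitesimal form of McCann's displacement convexity of the entropy \cite{McC}.

\begin{lemma}\label{lem:coupling}
Let $b,\tilde b$ be admissible and $Y\sim p^x_{b,\eps}$. Let $\tilde Y$ be the image of $Y$ under the Brenier map onto $p^{\tilde x}_{\tilde b,\eps}$. Then $\tilde Y$ is a $2\kappa$-Lipschitz function of $Y$, and
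\begin{equation}\label{eq:contr}
\E[(Y-\tilde Y)\cdot(\nabla b(Y)-\nabla\tilde b(\tilde Y))]\le(x-\tilde x)\cdot\E(Y-\tilde Y).
\end{equation}
If moreover $|\nabla^3\tilde b|_{(1)}\le C$, then, with $N:=\nabla b-\nabla\tilde b$,
\begin{equation}\label{eq:close}
\begin{aligned}
\|Y-\tilde Y\|_2&\le C\big(|x-\tilde x|+\|N(Y)\|_2\big),\\
\sd(Y-\tilde Y)&\le C\big(\sd(N(Y))+\sqrt\eps\,\|Y-\tilde Y\|_2\big).
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
By Caffarelli's theorem, the Jacobian $J$ of the Brenier map has eigenvalues in $[(2\kappa)^{-1},2\kappa]$. Applying \eqref{eq:ibp} to each of the two laws gives
\[
\E[(\nabla b(Y)-x)\cdot(Y-\tilde Y)]=\eps\,\E\tr(I_d-J),\qquad
\E[(\nabla\tilde b(\tilde Y)-\tilde x)\cdot(\tilde Y-Y)]=\eps\,\E\tr(I_d-J^{-1}).
\]
The sum is nonpositive because $J+J^{-1}\succcurlyeq2I_d$. This is \eqref{eq:contr}.

By \eqref{eq:contr} and the strong convexity of $\tilde b$,
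\[
(2\kappa)^{-1}\|Y-\tilde Y\|_2^2\le\E[(Y-\tilde Y)\cdot(x-\tilde x-N(Y))],
\]
which gives the first bound in \eqref{eq:close}. Next let $v:=\E(Y-\tilde Y)$ and $D:=Y-v-\tilde Y$. Since $\E[\nabla b(Y)-\nabla\tilde b(\tilde Y)]=x-\tilde x$, \eqref{eq:contr} says that $\E[D\cdot(\nabla b(Y)-\nabla\tilde b(\tilde Y))]\le0$. Thus
\[
(2\kappa)^{-1}\|D\|_2^2\le\E[D\cdot(\nabla\tilde b(Y-v)-\nabla\tilde b(\tilde Y))]
\le\E[D\cdot(\nabla\tilde b(Y-v)-\nabla\tilde b(Y)-N(Y))].
\]
As $D$ is centered, the second bound follows from Lemma \ref{lem:test}(i).
\end{proof}

Consider the disjoint union of two copies of $\R^d$, carrying $\mu$ and $\nu$ respectively. Let $P$ be the Markov operator that moves a point of one copy to the other copy according to the conditional law of $\pi_\eps$. This law is $p^x_{\psi_\eps+\eps W,\eps}$ for $x$ in the first copy, and $p^y_{\phi_\eps+\eps V,\eps}$ for $y$ in the second. Define
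\[
\Omega(x):=(\kappa C_0^2+64\kappa^2)d+x\cdot\nabla\phi_\eps(x)
\]
on the first copy, and use $\psi_\eps$ in place of $\phi_\eps$ on the second. Admissibility gives $\Omega\asymp r^2$ and $\Omega\ge64\kappa^2d$. Taking $F(y)=y$ in \eqref{eq:ibp} and using $y\cdot\nabla W(y)\ge0$, and similarly for $V$, we get
\begin{equation}\label{eq:lyap}
P\Omega\le\Omega+\eps d\le\Big(1+\frac{\eps}{64\kappa^2}\Big)\Omega .
\end{equation}

The next lemma is a discrete reverse Poincar\'e inequality. Its proof pairs the Cram\'er--Rao and Brascamp--Lieb inequalities, as Chewi and Pooladian \cite{CP} do for the Hessians.

\begin{lemma}\label{lem:reverse}
For a continuous $f$ of polynomial growth, scalar or vector-valued, let $\cV f:=P|f|^2-|Pf|^2$. Then $\cV P^kf\le\frac1{k+1}P^{k+1}|f|^2$ for all $k\ge0$.
\end{lemma}

\begin{proof}
We may take $f$ scalar. On the first copy, $\eps\nabla Pf(x)=\Cov(Y,f(Y))$ and $\eps\nabla^2\phi_\eps(x)=\Cov(Y)$. By the Cauchy--Schwarz inequality,
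\[
\eps\,\nabla Pf\cdot(\nabla^2\phi_\eps)^{-1}\nabla Pf\le\cV f .
\]
Applying \eqref{eq:bl} to $Pf$ with $b=\phi_\eps+\eps V$, we obtain $\cV Pf\le P\cV f$ on the second copy. By symmetry this holds on both copies. Therefore
\[
(k+1)\cV P^kf\le\sum_{j=0}^kP^j\cV P^{k-j}f=P^{k+1}(f^2)-(P^{k+1}f)^2 .\qedhere
\]
\end{proof}

\subsection{Consequences of the assumptions}
We need dimension-free bounds on two more derivatives of the Brenier potentials. The third-order bound is due to Klartag and Kolesnikov \cite{KK}, and we derive the fourth-order bound from it.

\begin{proposition}\label{prop:reg}
The quantities $|\nabla^3\phi_0|_{(1)}$, $|\nabla^4\phi_0|_{(1)}$ and $|\nabla^4\phi_0|_{(2)}$ are bounded by $C$ on $\R^d$. The same holds for $\psi_0$.
\end{proposition}

\begin{proof}
Write $\phi=\phi_0$, $A=\nabla^2\phi$ and $S=A^{-1}$. Subscripts on $\phi$, $A$, $V$ and $W$ denote derivatives, repeated indices are summed, and the derivatives of $W$ are evaluated at $\nabla\phi$. The tensor $T_{ijk}:=V_{ijk}-W_{abc}\phi_{ai}\phi_{bj}\phi_{ck}$ satisfies $|T|_{(1)}\le C$. Let $\lambda_1(x)$ and $\lambda_2(x)$ be the maxima, over $e\cdot Ae=1$, of
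\[
\tr(SA_eSA_e)\qquad\text{and}\qquad\tr\big((\nabla^2V+A\nabla^2WA)^{-1}\,T[e]\,S\,T[e]\big),
\]
respectively. For smooth log-concave measures of full support with $S$ bounded, \cite[Lemma 6.2]{KK} gives $\int\lambda_1^p\,d\mu\le\int\lambda_2^{p/2}d\mu$ for every $p>2$. Here $\lambda_2\le C$, so letting $p\to\infty$ yields $|\nabla^3\phi|_{(1)}\le C$.

Let $Lu:=\langle S,\nabla^2u\rangle-\nabla W(\nabla\phi)\cdot\nabla u$. Differentiating the Monge--Amp\`ere equation $\log\det A=W(\nabla\phi)-V$ gives (see \cite[Lemma 2.2]{KK})
\begin{align}
L\phi_{ij}&=\tr(SA_iSA_j)+W_{ab}\phi_{ai}\phi_{bj}-V_{ij},\label{eq:L2}\\
L\phi_{ijk}&=\sum_{\mathrm{cyclic}}\big[\tr(SA_{ij}SA_k)+W_{ab}\phi_{aij}\phi_{bk}\big]-2\tr(SA_iSA_jSA_k)-T_{ijk}.\label{eq:L3}
\end{align}
Put $\mathsf n:=\max\{|\nabla^4\phi|_{(1)},|\nabla^4\phi|_{(2)}\}$. We claim that
\begin{equation}\label{eq:L3bound}
|L\nabla^3\phi|_{(1)}\le C(1+\mathsf n).
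\end{equation}
Contract \eqref{eq:L3} with $Z_{ij}e_k$, where $Z$ is symmetric and $|Z|=|e|=1$. The matrices $A_i^Z:=Z_{ij}A_j$ satisfy $\sum_i|A_i^Z|^2\le C$. The terms with fourth derivatives are $\tr(S\,\nabla^4\phi[Z]\,SA_e)$ and $2\tr(SA_{ie}SA_i^Z)$, and both are $O(\mathsf n)$. The cubic term is bounded by $C\sum_i|A_eSA_i|\,|A_i^Z|\le C$, because $\sum_i|A_eSA_i|^2\le C|A_eS|^2\le C$. The remaining terms are $O(1)$. This proves \eqref{eq:L3bound}.

We next check that $\mathsf n$ has polynomial growth. The operator $L$ is uniformly elliptic, with Lipschitz coefficients and a drift of linear growth, and the right-hand side of \eqref{eq:L2} is bounded. Move the drift to the right-hand side. Interior $W^{2,p}$ estimates then bound the $C^{1/2}$ norm of $\nabla^3\phi$ on $\mathrm B(x,1)$ by $C_d(1+|x|)$, and Schauder estimates give
\[
\mathsf n^2\le C_d\,w,\qquad w(x):=(d+|x|^2)^2 .
\]
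The constant $C_d$ depends on $d$, but it will disappear.

The operator $L$ is the weighted Laplacian of the complete manifold $(\R^d,A,\mu)$, whose Bakry--\'Emery curvature is nonnegative by Kolesnikov's theorem \cite{Kol}. Its semigroup $Q_t$ therefore satisfies the reverse Poincar\'e inequality $|\nabla Q_tf|^2\le\frac\kappa{2t}Q_t|f|^2$ \cite[Theorem 4.7.2]{BGL}. This extends to tensor-valued $f$ of polynomial growth by truncation and summation. Also $Lw\le Cw$, so $Q_tw\le e^{Ct}w$.

Take $u=\nabla^3\phi[Z]$, where $Z$ is a vector or a matrix of norm one. Then $|u|\le C$, $|Lu|\le C(1+\mathsf n)$ and $\nabla u=\nabla^4\phi[Z]$. For $t_0\le1$, apply the reverse Poincar\'e inequality to $u=Q_{t_0}u-\int_0^{t_0}Q_tLu\,dt$ and take the supremum over $Z$. By Jensen's inequality,
\[
\mathsf n^2\le\frac C{t_0}+Ct_0\,\bar Q(\mathsf n^2),\qquad\bar Q:=\int_0^{t_0}Q_t\,\frac{dt}{2\sqrt{t_0t}} .
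\]
Choose $t_0$, in terms of $\kappa$ and $M$, so that $Ct_0\le\frac12$ and $\bar Qw\le\frac32w$. Since $\bar Q$ is a Markov operator, $j$ iterations give $\mathsf n^2\le2C/t_0+(3/4)^jC_dw$. Let $j\to\infty$.
\end{proof}

\section{Proof of the rate of convergence}\label{sec:proof}

Guided by \eqref{eq:score}, we set
\[
\tilde\phi:=\phi_0-\tfrac\eps2V,\qquad\tilde\psi:=\psi_0-\tfrac\eps2W .
\]
We first show that this pair almost solves the Schr\"odinger system, and then that the system is stable. Berman \cite{Ber} used a consistency and stability argument for the Sinkhorn algorithm in fixed dimension. To keep the constants independent of $d$, we replace Laplace's expansion by the covariance representation of Helffer and Sj\"ostrand \cite{HS}.

\begin{proposition}\label{prop:cons}
We have
\[
|\nabla\Lambda_\eps(\tilde\psi+\eps W)-\nabla\tilde\phi|\le C\eps^2r,\qquad
|\nabla^2\Lambda_\eps(\tilde\psi+\eps W)-\nabla^2\phi_0|\le C\eps r .
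\]
The same holds with the roles of $\mu$ and $\nu$ exchanged.
\end{proposition}

\begin{proof}
Fix $x$ and a unit vector $e$. For $t\in(0,\eps]$, let $b:=\psi_0+\frac t2W$ and $Y\sim p^x_{b,t}$. Write $B=\nabla^2b$, $B_0=\nabla^2\psi_0$ and $X'=\nabla\psi_0(Y)$. Inside expectations, functions of $y$ are evaluated at $Y$.

The operator $\cL:=t\Delta-(\nabla b-x)\cdot\nabla$ satisfies $\E[f\cL g]=-t\,\E[\nabla f\cdot\nabla g]$. Solve $-\cL\chi=e\cdot(y-\E Y)$ by integrating its semigroup, and put $\zeta:=\nabla\chi$ and $H:=\nabla^2\chi$. Then $\Cov(e\cdot Y,f)=t\,\E[\zeta\cdot\nabla f]$, and differentiating the equation gives
\begin{equation}\label{eq:HS}
\cL\zeta=B\zeta-e,\qquad\cL H=BH+HB+\nabla^3b[\zeta].
\end{equation}
Since $b$ is strongly convex and $\nabla^3b$ is bounded, the first two derivatives of the stochastic flow of $\cL$ decay exponentially. So $\zeta$ and $H$ are bounded, and by \eqref{eq:HS} so are $\cL\zeta$ and $\cL H$. This justifies the integrations by parts below. Pairing the two equations with $\zeta$ and $H$ gives $\|\zeta\|_2\le C$ and then $\|H\|_2\le C$.

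Differentiating in $t$ and using \eqref{eq:ibp},
\[
\partial_t\E[e\cdot Y]=t^{-2}\Cov\big(e\cdot Y,\psi_0(Y)-x\cdot Y\big)
=t^{-1}\E[\zeta\cdot(\nabla\psi_0-x)]=\E\big[\tr H-\tfrac12\nabla W\cdot\zeta\big].
\]
We eliminate $\nabla W$ by differentiating the equation $\log\det B_0=V(\nabla\psi_0)-W$. This gives
\begin{equation}\label{eq:IJ}
2\,\partial_t\E[e\cdot Y]=\mathrm I-\mathrm J,\qquad
\mathrm I:=\E\tr\big(2H+B_0^{-1}\nabla^3\psi_0[\zeta]\big),\quad
\mathrm J:=\E[\nabla V(X')\cdot B_0\zeta].
\end{equation}

\emph{The term $\mathrm I$.} Replacing $\psi_0$ by $b$ changes $\mathrm I$ by $O(t\sqrt d)$, by Proposition \ref{prop:reg} and (H2). So \eqref{eq:HS} gives $\mathrm I=\E\langle B^{-1},\cL H\rangle+O(t\sqrt d)$. Let $\bar H:=\E H$ and $H':=H-\bar H$, and write
\[
\cL H=BH'+H'B+\Xi,\qquad\Xi:=B\bar H+\bar HB+\nabla^3b[\zeta].
\]
By Proposition \ref{prop:reg}, the gradient of $\Xi-\frac t2\nabla^3W[\zeta]$ has norm at most $C(|\bar H|+|\zeta|+|H|)$, while $\frac t2\|\nabla^3W[\zeta]\|_2\le Ct$. Hence $\sd(\Xi)\le C\sqrt t$ by \eqref{eq:bl}. From
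\[
0\ge\E\langle H',\cL H\rangle\ge\kappa^{-1}\|H'\|_2^2-\|H'\|_2\sd(\Xi)
\]
we get $\|H'\|_2\le C\sqrt t$, and then $\sd(\cL H)\le C\sqrt t$. Also $\E\cL H=0$, and $\sd(B^{-1})\le C\sqrt{td}$ by \eqref{eq:bl}. Therefore $|\mathrm I|\le Ct\sqrt d$.

\emph{The term $\mathrm J$.} By \eqref{eq:HS}, $B_0\zeta=e+\cL\zeta-\frac t2\nabla^2W\zeta$. Since $\|X'\|_2\le Cr(x)$,
\[
\mathrm J=\E\,\partial_eV(X')-t\,\E\langle\nabla^2V(X')B_0,H\rangle+O(tr(x))=\E\,\partial_eV(X')+O(tr(x)).
\]
Now $X'=x+\xi-\frac t2\nabla W(Y)$ with $\xi:=\nabla b(Y)-x$, and dropping the last term costs $O(tr(x))$. By \eqref{eq:ibp} and (H2),
\[
\E\,\partial_eV(x+\xi)-\partial_eV(x)=\int_0^1\E[\xi\cdot\nabla\partial_eV(x+s\xi)]\,ds
=t\int_0^1s\,\E\langle\nabla^2\partial_eV(x+s\xi),B\rangle\,ds=O(t\sqrt d).
\]

Thus \eqref{eq:IJ} becomes $\partial_t\E Y=-\frac12\nabla V(x)+O(tr(x))$. As $t\to0$ we have $X'\to x$ in $L^2$, so $\E Y=\E\nabla\phi_0(X')\to\nabla\phi_0(x)$. Integrating over $(0,\eps]$ proves the first estimate.

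For the second, take $t=\eps$ and let $\bar B:=\E B$. We have $\nabla^2\Lambda_\eps b(x)e=\E\zeta$, and $\E[B\zeta]=e$ by \eqref{eq:HS}. So for every unit vector $e'$,
\[
|e'\cdot(\bar B\,\E\zeta-e)|\le\sd(Be')\sd(\zeta)\le C\eps .
\]
This bounds the operator norm of $\nabla^2\Lambda_\eps b(x)-\bar B^{-1}$ by $C\eps$, and hence its Hilbert--Schmidt norm by $C\eps\sqrt d$. By Proposition \ref{prop:reg}, Lemma \ref{lem:test}(ii) applies to $g=\nabla^2\psi_0$, $F=Y$ and $\tilde F=\nabla\phi_0(x)$. Here $|v|\le C\eps r(x)$ by the first estimate, and $\sd(Y)\le C\sqrt{\eps d}$. We obtain $|\bar B-\nabla^2\phi_0(x)^{-1}|\le C\eps r(x)$, and it remains to take inverses.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
We proceed in four steps.

\textbf{Step 1: the gradients.} On the first copy of $\R^d$ define
\[
N(x):=\nabla\phi_\eps(x)-\nabla\tilde\phi(x),\qquad
\cD(x,\tilde x):=(\tilde x-x)\cdot\big(\nabla\phi_\eps(x)-\nabla\tilde\phi(\tilde x)\big).
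\]
On the second copy use $\psi_\eps$ and $\tilde\psi$ instead. The function $\cD$ measures the failure of the union of the two graphs to be monotone. The same quadratic form underlies Fitzpatrick's function \cite{Fit} and the pseudo-Riemannian geometry of \cite{KMW}. By admissibility,
\begin{equation}\label{eq:DN}
h\cdot N(x)-2\kappa|h|^2\le\cD(x,x+h)\le h\cdot N(x)-\frac{|h|^2}{2\kappa}.
\end{equation}
Let $\mathsf m\ge0$ be the supremum of $\cD(x,\tilde x)/\Omega(x)$ over both copies. It is finite because $|N|\le Cr$. The left inequality in \eqref{eq:DN} gives $|N|^2\le8\kappa\mathsf m\Omega$. If $\cD(x,\tilde x)>\mathsf m\Omega(x)/2$, the right inequality then forces $|x-\tilde x|^2\ge\mathsf m\Omega(x)/(32\kappa)$. So in all cases
\begin{equation}\label{eq:gain}
\cD(x,\tilde x)-\frac\eps\kappa|x-\tilde x|^2\le\Big(1-\frac\eps{32\kappa^2}\Big)\mathsf m\,\Omega(x).
\end{equation}

Take $x,\tilde x$ in the first copy with $\cD(x,\tilde x)\ge0$. By \eqref{eq:DN}, $|x-\tilde x|\le2\kappa|N(x)|$, so that $|x-\tilde x|\le C\sqrt{\mathsf m\Omega(x)}$ and $r(\tilde x)\le Cr(x)$. Apply \eqref{eq:contr} with $b=\psi_\eps+\eps W$ and $\tilde b=\tilde\psi+\eps W$. By the strong convexity of $W$ and Proposition \ref{prop:cons},
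\[
\cD(x,\tilde x)\le\E\Big[\cD(Y,\tilde Y)-\frac\eps\kappa|Y-\tilde Y|^2\Big]+C\eps^2|x-\tilde x|\,r(\tilde x).
\]
The same argument applies on the second copy. Using \eqref{eq:gain} and \eqref{eq:lyap} and taking the supremum, we get
\[
\mathsf m\le\Big(1-\frac\eps{64\kappa^2}\Big)\mathsf m+C\eps^2\sqrt{\mathsf m}.
\]
Hence $\mathsf m\le C\eps^2$, and $|N|\le C\eps r$ on both copies. Since $|\nabla V|\le\kappa r$, this is the upper bound for $k=1$. Integrating it along the segment from $x'$ to $x$ and averaging over $x'\sim\mu$ gives the bound on $\phi_\eps-\phi_0$.

\textbf{Step 2: an equation for the error.} Define a vector field $U$ by
\[
U(x):=N(x)\ \text{ on the first copy},\qquad
U(y):=y-\nabla\phi_0\big(\nabla\psi_0(y)+N(y)\big)\ \text{ on the second}.
\]
By Step 1, $|U|\le C\eps r$. Let $\delta:=\sqrt{\cV U}+\eps^{3/2}r$. We claim that
\begin{equation}\label{eq:U}
|U-PU|\le C\sqrt\eps\,\delta .
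\end{equation}

Let $x$ be in the first copy, and evaluate $r$ and $\delta$ at $x$. Take $(Y,\tilde Y)$ from Lemma \ref{lem:coupling} with $b=\psi_\eps+\eps W$, $\tilde b=\tilde\psi+\eps W$ and $\tilde x=x$. Since $N(Y)=\nabla\psi_0(Y-U(Y))-\nabla\psi_0(Y)$, Lemma \ref{lem:test}(i) gives $\sd(N(Y))\le C\delta$. By \eqref{eq:close},
\begin{equation}\label{eq:YY}
\|Y-\tilde Y\|_2\le C\eps r,\qquad\sd(Y-\tilde Y)\le C\delta .
\end{equation}
Put
\[
F:=\nabla\psi_0(Y)+N(Y)=\nabla b(Y)-\tfrac\eps2\nabla W(Y),\qquad
\tilde F:=\nabla\psi_0(\tilde Y)=\nabla\tilde b(\tilde Y)-\tfrac\eps2\nabla W(\tilde Y).
\]
Lemma \ref{lem:test}(i) gives $\sd(F-\tilde F)\le C\delta$. Both $\nabla b(Y)$ and $\nabla\tilde b(\tilde Y)$ have mean $x$, so $|\E(F-\tilde F)|\le C\eps^2r$. Since $\E Y=\nabla\phi_\eps(x)$ and $\tilde Y=\nabla\phi_0(\tilde F)$, Proposition \ref{prop:cons} yields
\[
U(x)-PU(x)=\E\nabla\phi_0(F)-\nabla\tilde\phi(x)=\E[\nabla\phi_0(F)-\nabla\phi_0(\tilde F)]+O(\eps^2r).
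\]
Lemma \ref{lem:test}(ii) now gives \eqref{eq:U} at $x$.

Let $y$ be in the second copy, and evaluate $r$ and $\delta$ at $y$. Put $\tilde y:=y-U(y)$, $a:=\phi_\eps+\eps V$ and $\tilde a:=\tilde\phi+\eps V$. Couple $X\sim p^y_{a,\eps}$ and $\tilde X\sim p^{\tilde y}_{\tilde a,\eps}$ as in Lemma \ref{lem:coupling}. Since $\nabla a-\nabla\tilde a=U$, \eqref{eq:close} gives $\sd(X-\tilde X)\le C\delta$. By the definition of $\tilde y$ and Proposition \ref{prop:cons},
\[
\E X=\nabla\psi_0(\tilde y)-\tfrac\eps2\nabla W(y),\qquad
\E\tilde X=\nabla\psi_0(\tilde y)-\tfrac\eps2\nabla W(\tilde y)+O(\eps^2r),
\]
so $|\E(X-\tilde X)|\le C\eps^2r$. Finally, $\E\nabla a(X)=y$ and $\E\nabla\tilde a(\tilde X)=\tilde y$, so that
\[
U(y)-PU(y)=\E[\nabla\tilde a(X)-\nabla\tilde a(\tilde X)].
\]
Lemma \ref{lem:test}(ii) gives \eqref{eq:U} at $y$.

\textbf{Step 3: the Hessians.} Let $\mathsf s:=\sup\delta/r$, which is finite because $|U|\le C\eps r$. For $1\le n\le1/\eps$, write
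\[
U=P^nU+\sum_{j=0}^{n-1}P^j(U-PU).
\]
At each point, $f\mapsto\sqrt{\cV f}$ is a seminorm. By \eqref{eq:lyap}, $P^j(r^2)\le Cr^2$ for $j\le n+1$. Lemma \ref{lem:reverse} and \eqref{eq:U} therefore give
\[
\mathsf s\le\eps^{3/2}+\frac{C\eps}{\sqrt n}+\sum_{j=0}^{n-1}\frac{C\sqrt\eps\,\mathsf s}{\sqrt{j+1}}
\le\eps^{3/2}+\frac{C\eps}{\sqrt n}+2C\sqrt{n\eps}\,\mathsf s .
\]
Choose $n=\lfloor c/\eps\rfloor$ with $c$ so small that the last term is at most $\mathsf s/2$. Then $\delta\le C\eps^{3/2}r$.

Return to the pair $(Y,\tilde Y)$ in \eqref{eq:YY}. We have
\[
\Cov(Y)-\Cov(\tilde Y)=\Cov(Y,Y-\tilde Y)+\Cov(Y-\tilde Y,\tilde Y).
\]
Any two random vectors satisfy $|\Cov(Z,Z')|\le|\Cov(Z)|_\op^{1/2}\sd(Z')$, and $\Cov(Y),\Cov(\tilde Y)\preccurlyeq2\kappa\eps I_d$ by \eqref{eq:bl}. Dividing by $\eps$,
\[
|\nabla^2\phi_\eps(x)-\nabla^2\Lambda_\eps(\tilde\psi+\eps W)(x)|\le C\delta(x)/\sqrt\eps\le C\eps r(x).
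\]
Together with Proposition \ref{prop:cons}, this is the upper bound for $k=2$.

\textbf{Step 4: the lower bounds.} Let $\eps\in(0,1]$ be arbitrary. By \eqref{eq:hess},
\begin{align*}
\int x\cdot(\nabla\phi_0-\nabla\phi_\eps)\,d\mu&=\int\big(\phi_0(x)+\psi_0(y)-x\cdot y\big)\,d\pi_\eps\\
&\ge\frac1{2\kappa}\int|y-\nabla\phi_0(x)|^2d\pi_\eps\ge\frac\eps{2\kappa}\int\Delta\phi_\eps\,d\mu\ge\frac{\eps d}{4\kappa^2}.
\end{align*}
Hence $\|\nabla\phi_\eps-\nabla\phi_0\|_{L^2(\mu)}\ge c\eps\sqrt d$. This vector field has mean zero, so the Poincar\'e inequality for $\mu$ gives $\|\nabla^2\phi_\eps-\nabla^2\phi_0\|_{L^2(\mu)}\ge c\eps\sqrt d$. As $\|r\|_{L^2(\mu)}\le C\sqrt d$, both lower bounds follow.
\end{proof}

\section{A perturbation of the Gaussian case}\label{sec:example}

In this section $\mu=\nu$, so that $\nabla\phi_0(x)=x$ and $\nabla\psi_\eps=\nabla\phi_\eps$. We identify the two copies of $\R^d$. Unless otherwise stated, the constants are now universal. For $\eps\le1$, the number $\rho$ in \eqref{eq:rho} satisfies
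\[
e^{-\eps/2}\le\rho\le e^{-\eps/3},\qquad\eps\sum_{n\ge1}\rho^n=1+\rho\le2 .
\]
We first expand $\nabla\phi_\eps$ around the Gaussian case, with a remainder that is uniform in $d$ and $\eps$.

\begin{lemma}\label{lem:lin}
Let $V=W=\frac12|x|^2+f+\mathrm{const}$ satisfy (H1) with $\kappa=2$, and suppose that $\beta:=\sup|\nabla f|$ is finite. Let $\gamma:=\sup|\nabla^2f|_\op$ and $G\sim\mathcal N(0,I_d)$. For $\eps$ below a universal constant and all $x$,
\[
\nabla\phi_\eps(x)=\rho x+\eps\sum_{n\ge1}(-\rho)^n\,\E\nabla f\big(\rho^nx+\sqrt{1-\rho^{2n}}\,G\big)+O(\beta\gamma).
\]
\end{lemma}

\begin{proof}
Let $R(x):=\nabla\phi_\eps(x)-\rho x$. By \eqref{eq:ibp}, $P(\nabla\phi_\eps+\eps\nabla V)(x)=x$, while $P$ maps the identity to $\nabla\phi_\eps$. Since $\rho+\eps=1/\rho$, this reads $R=-\rho P(R+\eps\nabla f)$. The field $R$ has linear growth, so $\rho^nP^nR\to0$ pointwise by \eqref{eq:lyap}. Hence
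\[
R=\eps\sum_{n\ge1}(-\rho)^nP^n\nabla f,\qquad|R|\le2\beta .
\]

Let $(X_n)$ be the chain with kernel $P$, started at $x$. Let $(\tilde X_n)$ be the chain with kernel $\tilde x\mapsto p^{\tilde x}_{\tilde b,\eps}$, where $\tilde b=|\cdot|^2/(2\rho)$, also started at $x$. Then $\tilde X_n$ has the law of $\rho^nx+\sqrt{1-\rho^{2n}}\,G$. Couple the two chains at each step as in Lemma \ref{lem:coupling}; this coupling depends continuously on the current pair. Set
\[
D_n:=X_n-\tilde X_n,\qquad q_n:=D_n\cdot\big(\nabla\phi_\eps(X_n)-\rho\tilde X_n\big).
\]
By \eqref{eq:contr},
\[
\E q_{n+1}\le\E q_n-\eps\,\E\big[|D_{n+1}|^2+D_{n+1}\cdot\nabla f(X_{n+1})\big]\le\E q_n+\eps\beta^2/4 .
\]
Also $q_0=0$, and $q_n=\rho|D_n|^2+D_n\cdot R(X_n)\ge\frac14|D_n|^2-4\beta^2$. Therefore $\E|D_n|^2\le(16+n\eps)\beta^2$. Replacing $X_n$ by $\tilde X_n$ in the series costs at most $\beta\gamma\,\eps\sum_n\rho^n\sqrt{16+n\eps}\le C\beta\gamma$.
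\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
The upper bound follows from Theorem \ref{thm:rate} and \eqref{eq:hess}. Let $\eta\in(0,1)$ be small, to be fixed in terms of $\kappa$ and $M$. The standard Gaussian gives $\mathcal E(\eps,d)\ge1-\rho\ge\eps/4$. This proves the lower bound on $\mathcal E$ if $d<1/\eps$ or $\eps>\eta^4/2$. So assume that $d\ge1/\eps$ and $\eps\le\eta^4/2$.

\textbf{Step 1: the perturbation.} Let $m$ be an integer with $1/(2\eps)\le m\le d-1$, and set
\[
\tau:=\min\{1,\eta\eps\sqrt m\},\qquad\ell:=\eps\sqrt{m/\tau}.
\]
Then $\sqrt\tau\le\eta\ell$ and $\eps\le\eta\tau$. Fix a smooth $\omega\colon\R\to[0,1]$, supported in $(1,4)$ and equal to $1$ on $[2,3]$. For $0\le u<\sqrt m$ define
\[
\Theta(u):=\frac{\log(1-u^2/m)}{2\log\rho},\qquad h(u):=\omega\big(\eps\Theta(u)/\tau\big)\cos\big(\pi\Theta(u)\big),
\]
and put $h(u):=0$ for $u\ge\sqrt m$. At the radii $u_n:=\sqrt{m(1-\rho^{2n})}$ we have $\Theta(u_n)=n$, so
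\begin{equation}\label{eq:resonance}
h(u_n)=(-1)^n\,\omega(n\eps/\tau).
\end{equation}
With $z:=(x_2,\dots,x_{m+1})$, let
\[
f(x):=\eta\tau\ell^2\sin(x_1/\ell)\,h(|z|).
\]

On the support of $h$ we have $u\asymp\sqrt{m\tau}\ge\ell$ and $1-u^2/m\ge e^{-4}$. It follows that $|\Theta^{(j)}|\le C\ell^{-j}$ there for $1\le j\le3$, and so $|h^{(j)}|\le C\ell^{-j}$ for $0\le j\le3$. The Hessian of $z\mapsto h(|z|)$ is
\[
\frac{h'(u)}uI_m+\Big(h''(u)-\frac{h'(u)}u\Big)\frac{z\otimes z}{u^2},\qquad u=|z|.
\]
Its operator norm is at most $C\ell^{-2}$. Both $\sqrt m/u$ and $1/\ell$ are at most $C\tau^{-1/2}$. So its Hilbert--Schmidt norm is at most $C\ell^{-1}\tau^{-1/2}$, and that of its derivative in any unit direction is at most $C\ell^{-2}\tau^{-1/2}$. Consequently
\[
|\nabla f|\le C\eta\tau\ell,\qquad|\nabla^2f|_\op\le C\eta\tau,\qquad|\nabla^3f|_{(1)}\le C\eta\sqrt\tau .
\]
Moreover, $f$ vanishes near the origin. For $\eta$ small, $V=W=\frac12|x|^2+f+\mathrm{const}$ thus satisfies (H1), (H2) and the hypotheses of Lemma \ref{lem:lin}.

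\textbf{Step 2: the resonance.} Take $x=se_1$ in Lemma \ref{lem:lin}, and note that $\partial_1f=\eta\tau\ell\cos(x_1/\ell)h(|z|)$. In the $n$th term of the series,
\[
x_1=\rho^ns+\sqrt{1-\rho^{2n}}\,G_1,\qquad|z|=\sqrt{1-\rho^{2n}}\,|G'|,
\]
where $G'\sim\mathcal N(0,I_m)$. We have $1-\rho^{2n}\le n\eps$ and $\E(|G'|-\sqrt m)^2\le2$. If $n\le5\tau/\eps$, replacing $(x_1,|z|)$ by $(\rho^ns,u_n)$ therefore changes $\E[\cos(x_1/\ell)h(|z|)]$ by at most $C\sqrt\tau/\ell\le C\eta$. If $n>5\tau/\eps$, then $h(u_n)=0$, and $h(|z|)\ne0$ requires
\[
\frac{|G'|^2}m\le\frac{1-\rho^{8\tau/\eps}}{1-\rho^{10\tau/\eps}}\le1-c .
\]
By Chebyshev's inequality, this has probability at most $C/m\le C\eta\tau$.

The signs in \eqref{eq:resonance} cancel those of the series, and $\beta\gamma\le C\eta^2\tau^2\ell$. So the function $R_1(s):=\partial_1\phi_\eps(se_1)-\rho s$ satisfies
\[
R_1(s)=\eta\tau\ell\Big[\eps\sum_{n\ge1}\rho^n\omega(n\eps/\tau)\cos(\rho^ns/\ell)+O(\eta\tau)\Big].
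\]
Whenever $\omega(n\eps/\tau)\ne0$ we have $e^{-2}\le\rho^n\le1$, and hence $1-\cos(\rho^n)\ge c$. Also $\eps\sum_n\rho^n\omega(n\eps/\tau)\ge c\tau$. Fixing $\eta$ small enough, we obtain
\begin{equation}\label{eq:R}
R_1(0)\ge c\eta\tau^2\ell,\qquad R_1(0)-R_1(\ell)\ge c\eta\tau^2\ell .
\end{equation}

\textbf{Step 3: the choice of $m$.} Constants may now depend on $\eta$. First take $m=\min\{d-1,\lfloor\eta^2/\eps^2\rfloor\}$. Then $\ell\le1$ and $\tau^2\ge c\min\{1,\eps^2d\}$. By \eqref{eq:R} and the mean value theorem, there is $s\in[0,\ell]$ such that
\[
\partial_{11}\phi_0(se_1)-\partial_{11}\phi_\eps(se_1)=1-\rho-R_1'(s)\ge c\min\{1,\eps^2d\}.
\]
This is the lower bound on $\mathcal E(\eps,d)$.

If $d\ge\eps^{-2}$, take instead $m=d-1$. Then $\tau\ge c$ and $\ell\ge c\eps\sqrt d$, so the first inequality in \eqref{eq:R} gives \eqref{eq:mode}.
\end{proof}

\end{document}
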